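# Exact Worst-Case Error Constants for Almost Sure Average Consensus from Noisy States: A Network Coding Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast agents can approach their initial average $x^*$ almost surely when they observe only noisy copies of their neighbors' states. The graph is fixed and strongly connected. The disturbances on the links leaving agent $j$ are martingale differences with conditional variance at most $\sigma_j^2$. We prove that the finite bounds on $\limsup_t t(x_j[t]-x^*)^2/\sigma_j^2$ that can be guaranteed jointly against all such disturbances form an explicit polyhedron defined by vertex cuts. Each point is attained by a nonlinear algorithm that knows the graph and the noise bounds and has growing memory. Under Gaussian noise shared by the listeners of each agent, no algorithm attains finite constants outside the polyhedron, except on a null set of initial values. For $N$ agents with equal noise levels, the optimal constant for the total squared error lies between $N\sigma^2$ and $2(N-1)\sigma^2$, and equals $(N-1)(1+1/d)\sigma^2$ on $d$-regular $d$-connected graphs. We also show that, under independent Gaussian link noise, every exact deterministic algorithm must store each initial value forever. On undirected graphs, a periodic anchor gives squared error $O(t^{-1}\ln^4t)$ almost surely, with no further memory.

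## I. INTRODUCTION

Distributed averaging is a basic step in sensor fusion, synchronization and cooperative control. Each agent $i$ holds a state $x_i[t]\in\mathbb R$, and all states should approach $x^*=\frac1N\sum_i x_i[0]$. In the standard model of imperfect links, agent $i$ observes its neighbor $j$ through
$$y_{ij}[t]=x_j[t]+\epsilon_{ij}[t].\tag{1}$$
The state is then both an agent's answer and its only means of communication.

With constant mixing weights, the noise makes the network average perform a random walk [2]. The stochastic approximation iteration
$$x_i[t+1]=x_i[t]+\alpha[t]\sum_{j\in\mathcal N_i}w_{ij}\big(y_{ij}[t]-x_i[t]\big)\tag{2}$$
restores agreement, but on a random value [3], [4]. Deng, Chen and Larsson [1] study the addition of a decaying *anchor* $-\eta[t](x_i[t]-x_i[0])$, which turns (2) into decentralized gradient descent. They prove almost sure convergence to $x^*$ under martingale difference disturbances and propose anchoring as a general design principle. They give no rate, and their simulations suggest that exactness costs speed. Related two-stepsize methods have mean squared error $O(t^{-1/2})$ [5], [6]; see [7] for a recent survey.

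This leaves open how much speed exactness must cost. We answer this question for almost sure convergence and the worst disturbance in the martingale class. The answer includes the constant, for every agent of every strongly connected graph. It rests on three observations:

- An agent that stays within $O(t^{-1/2})$ of $x^*$ forever must already know $x^*$ to accuracy $o(t^{-1/2})$. It cannot learn enough by watching neighbors who sit at $x^*$.
- The information must therefore travel in deviations from $x^*$, which are themselves the consensus error. Each vertex cut gives a linear constraint on these deviations.
- Summing digits along trees and distributing the sums by network coding meets all the constraints, even if the noise has only two moments.

Signaling through actions goes back to Witsenhausen [8]; see also [9], [10]. The energy cost of $2\sigma^2$ per nat is the Gaussian capacity per unit cost [11]. Our distribution step is the coded data exchange of Courtade and Wesel [12]. Schemes that first sum and then broadcast are studied for noiseless point-to-point links in [13]. The converse uses the product structure of protocol transcripts, familiar from communication complexity [14], and its almost-everywhere form is in the spirit of [15]. The decoder uses an inequality of Delyon [16] in the manner of Catoni [17]. Modulo operations appear in other forms in [18], [19]. The main new steps are the first observation and the cut converse built on it.

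## II. PRELIMINARIES ON CONSENSUS FROM NOISY STATES

Let $\mathcal G$ be a strongly connected directed graph on $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Connected undirected graphs are a special case. Agent $i$ hears the agents in $\mathcal N_i\subseteq\mathcal N\setminus\{i\}$. For $A\subseteq\mathcal N$ and $v\in\mathbb R^N$, write
$$\partial A=\Big(\bigcup_{i\in A}\mathcal N_i\Big)\setminus A,\qquad v(A)=\sum_{j\in A}v_j .$$

### A. The Disturbance Class

Let $\{\mathcal F_t\}$ be a filtration for which $\mathbf x[t]$ is $\mathcal F_t$-measurable and each $\epsilon_{ij}[t]$ is $\mathcal F_{t+1}$-measurable. Fix $\sigma_1,\dots,\sigma_N>0$.

**Assumption 1.** For every link and every $t$, $\mathbb E[\epsilon_{ij}[t]\mid\mathcal F_t]=0$ and $\mathbb E[\epsilon_{ij}[t]^2\mid\mathcal F_t]\le\sigma_j^2$.

This is the link-level form of the model in [1]. The disturbances may depend on the states, have heavy tails, and be correlated across links. Two Gaussian cases will be used.

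- Under **shared Gaussian noise**, $\epsilon_{ij}[t]=n_j[t]$, where the $n_j[t]$ are independent centered Gaussians of variance $\sigma_j^2$.
- Under **independent Gaussian noise**, all $\epsilon_{ij}[t]$ are independent centered Gaussians of variance $\sigma_j^2$.

### B. Algorithms and Their Error Constants

**Definition 1.** An *algorithm* specifies each $x_i[t]$, $t\ge1$, as a measurable function of the history
$$H_i[t]=\big(x_i[0],\ (y_{ij}[s])_{j\in\mathcal N_i,\,s<t}\big)$$
and possibly of a common random seed, independent of the initial values and of the noise in the Gaussian cases.

Memory, computation and knowledge of the graph are unrestricted. There is no channel other than (1), so methods that send auxiliary variables are outside the model.

**Definition 2.** The *error constant* of agent $j$ along a sample path is $\limsup_{t\to\infty}t(x_j[t]-x^*)^2/\sigma_j^2$.

## III. LINEAR PROGRAMMING FORMULATION OF THE CONSENSUS ERROR

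Call $(\rho,z)\in\mathbb R_+^N\times\mathbb R_+^N$ *feasible* if
$$\rho(\mathcal N)=1,\qquad \rho(A)+z(\partial A)\ge1\quad\text{for every nonempty }A\subseteq\mathcal N.\tag{3}$$
Define a polyhedron and, for weights $\beta_j>0$, a linear program by
$$\mathcal K=\{\mathbf 1-\rho+z:\ (\rho,z)\text{ feasible}\},\qquad \Gamma(\beta)=\min_{\kappa\in\mathcal K}\sum_j\beta_j\sigma_j^2\kappa_j.\tag{4}$$
The set $\mathcal K$ is nonempty, since $z=\mathbf 1$ is feasible with any probability vector $\rho$. It is closed under increasing coordinates. Taking $A=\mathcal N\setminus\{j\}$ gives $z_j\ge\rho_j$, so $\kappa_j\ge1$ throughout $\mathcal K$.

*Remark 1.* Suppose that agent $j$ collects the sums of a fraction $\rho_j$ of the binary digits. It pays $1-\rho_j$ to forward partial sums of the other digits, and $z_j$ to help distribute finished sums. Condition (3) says that whatever a set does not collect must enter through its boundary. The converse below assumes no such structure.

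## IV. THE OPTIMAL ERROR: FROM CUT CONSTRAINTS TO A MATCHING ALGORITHM

**Theorem 1 (Exact region of error constants).** Let $\mathcal G$ be strongly connected.

**(a)** Under shared Gaussian noise, fix any algorithm and any positive weights $\beta$. For Lebesgue-almost every $\mathbf x[0]$,
$$\limsup_{t\to\infty}\ t\sum_j\beta_j(x_j[t]-x^*)^2\ \ge\ \Gamma(\beta)\quad\text{almost surely}.\tag{5}$$
Moreover, for almost every $\mathbf x[0]$, the vector of error constants almost surely either has an infinite entry or lies in $\mathcal K$.

**(b)** For every $\kappa\in\mathcal K$ there is a deterministic algorithm, depending on $\mathcal G$, $\kappa$ and the $\sigma_j$, with the following property. For every $\mathbf x[0]\in\mathbb R^N$ and every disturbance satisfying Assumption 1,
$$\lim_{t\to\infty}t(x_j[t]-x^*)^2=\kappa_j\sigma_j^2\quad\text{for all }j,\text{ almost surely}.\tag{6}$$

Thus $\Gamma(\beta)$ is the exact minimax constant, and shared Gaussian noise is a worst disturbance. Part (a) is proved in the next two subsections and part (b) in the two after them.

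### A. Anticipation: Why Must an Agent Know More Than It Shows?

By Fubini's theorem, it suffices to prove (5) with the seed fixed and with $\xi=\mathbf x[0]$ uniform on an arbitrary unit cube $\prod_jI_j$. Write $y_j[t]=x_j[t]+n_j[t]$.

Suppose that (5) fails with positive probability. Then there are $0<C<\Gamma(\beta)$ and $t_0\ge1$ such that
$$\tau=\inf\Big\{t\ge t_0:\ t\sum_j\beta_j(x_j[t]-x^*)^2>C\Big\}$$
is infinite with positive probability. Put $S=\{\tau=\infty\}$ and $B^2=C/\min_j\beta_j$. Then
$$|x_j[t]-x^*|\le B/\sqrt t\qquad\text{for }t_0\le t<\tau.\tag{7}$$

**Lemma 1 (Anticipation).** For each $i$ there are bounded functions $F_i[t]$ of $H_i[t]$ such that $t\,\mathbb E[1_S(F_i[t]-x^*)^2]\to0$.

*Proof.* Let $F_i[t]=\mathbb E[1_Sx^*\mid H_i[t]]\,/\,\mathbb E[1_S\mid H_i[t]]$, with $0/0=0$. This minimizes $\mathbb E[1_S(F-x^*)^2]$ among estimators $F$ built from $H_i[t]$ and independent randomness. It is therefore enough to exhibit good estimators of that kind.

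Fix integers $K\ge2$ and $T\ge t_0$. Define a *rehearsal* that uses the true observations before time $T$. From time $T$ on, it replaces every $y_j[t]$ by $x_i[T]+\tilde n_j[t]$, where $\tilde n$ is a fresh copy of the noise. All agents respond by their usual rules. Let $\tilde x$ and $\tilde\tau$ be the resulting states and stopping time. Agent $i$ can generate $\tilde x_i[KT]$ from $H_i[T]$ and $\tilde n$ alone.

Up to time $\min(\tilde\tau,KT)$, the rehearsal has the law of a true run whose noise means are shifted by the predictable amounts
$$\Delta_j[t]=1\{T\le t<\min(\tau,KT)\}\,(x_i[T]-x_j[t]).$$
By (7), $\sum_{j,t}\Delta_j[t]^2/\sigma_j^2\le c_K:=4B^2K\sum_j\sigma_j^{-2}$. The likelihood ratio
$$D=\exp\sum_{j,t}\sigma_j^{-2}\big(\Delta_j[t]n_j[t]-\Delta_j[t]^2/2\big)$$
therefore satisfies $\mathbb ED^2\le e^{c_K}$. The Cauchy–Schwarz inequality gives
$$\mathbb P(T<\tilde\tau\le KT)\le e^{c_K/2}\,\mathbb P(T<\tau<\infty)^{1/2}\longrightarrow0\quad(T\to\infty).$$

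Let $X$ be $\tilde x_i[KT]$ clipped to the interval $x_i[T]\pm B/\sqrt T$. On $S$ this interval contains $x^*$, and $\tilde\tau>T$. Hence on $S$ we have $|X-x^*|\le2B/\sqrt T$, and $|X-x^*|\le B/\sqrt{KT}$ unless $T<\tilde\tau\le KT$. It follows that
$$\limsup_{T\to\infty}T\,\mathbb E[1_S(F_i[T]-x^*)^2]\le B^2/K.$$
Since $K$ is arbitrary, the lemma follows. ∎

### B. From Anticipation to the Cut Constraints

Fix a horizon $T$ and put $\Lambda=\frac12\ln T$. Let $Y=(y_j[t])_{j\in\mathcal N,\,t<T}$, ordered first by time and then by agent. Write $U\lesssim V$ if
$$\mathbb P(S,\ U>V+\theta\ln T)\to0\quad\text{as }T\to\infty,\text{ for every }\theta>0.$$
Write $U\approx V$ if both $U\lesssim V$ and $V\lesssim U$. For probability laws $\mathbb P,\mathbb Q$ with densities $P,Q$, and any event $E$, we will use
$$\mathbb P\big(E,\ \ln(P/Q)\le v\big)\le e^v\,\mathbb Q(E).\tag{8}$$

**Step 1: A discrete proxy for the average.** Let $\bar y_j$ be the mean of $y_j[t]$ over $t<T$. Consider the grid of points of $T^{-1/2}\mathbb Z$ in the unit interval of possible values of $x^*$. Let $m=m(Y)$ be the grid point nearest to $\bar y_1$, and put $p(\mu)=\mathbb P(m=\mu)$. By (7),
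$$\sqrt T(\bar y_j-x^*)\ \text{ and }\ \sqrt T(m-x^*)\ \text{ are bounded in probability on }S.\tag{9}$$

The grid has at most $\sqrt T+1$ points, so $\mathbb P(p(m)<T^{-1/2-\theta})\to0$. At most $T^{1/2-\theta}$ grid points have $p(\mu)>T^{-1/2+\theta}$. Since $x^*$ has density at most $N$, it lies within $T^{-1/2+\theta/2}$ of one of these with probability at most $2NT^{-\theta/2}$. Together with (9), this gives
$$-\ln p(m)\approx\Lambda.\tag{10}$$

**Step 2: The error as a log-likelihood ratio.** Let $\varphi_j$ be the density of $n_j[t]$, and let $\delta_j[t]=x_j[t]-x^*$. For a sequence or constant $v$, define
$$L_j(v)=\sum_{t<T}\ln\varphi_j(y_j[t]-v[t]),\qquad R_j=\frac1{2\sigma_j^2}\sum_{t<T}\delta_j[t]^2.$$
With $b=v-x^*$,
$$L_j(v)-L_j(x^*)=\sigma_j^{-2}\sum_{t<T}\big(b[t]\delta_j[t]-b[t]^2/2+b[t]n_j[t]\big).$$
Suppose that $b$ is predictable and that $\mathbb P(S,\ \sum b[t]^2>c\ln T)\to0$ for some $c$. Stopping before this sum exceeds $c\ln T$ and applying Chebyshev's inequality gives $\sum b[t]n_j[t]\approx0$. We use three choices of $v$.

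- For $v=x_j$, (7) gives $L_j(x_j)-L_j(x^*)\approx R_j$.
- For $v=F_i$, Lemma 1 gives $\sum b[t]^2\approx0$. By Cauchy–Schwarz and (7), $L_j(F_i)\approx L_j(x^*)$.
- For $v=m$, the sum equals $T(m-x^*)(\bar y_j-x^*)-T(m-x^*)^2/2$, which is $\approx0$ by (9).

Therefore, for all $i$ and $j$,
$$R_j\approx L_j(x_j)-L_j(m),\qquad L_j(F_i)\approx L_j(m).\tag{11}$$

**Step 3: Two factorizations.** The quantity $q_j(Y\mid\xi_j)=e^{L_j(x_j)}$ depends on the initial vector only through $\xi_j$. The joint density of $(\xi,Y)$ is $\prod_jq_j(Y\mid\xi_j)$. Put
$$q_j(Y)=\int_{I_j}q_j(Y\mid u)\,du,\qquad \pi_j=\frac{q_j(Y\mid\xi_j)}{q_j(Y)}.$$
Then $Y$ has density $\prod_jq_j(Y)$. Given $Y$, the $\xi_j$ are independent with densities $\pi_j$. By telescoping over the horizon, $q_j(Y)$ is a product over $t$ of probability densities for $y_j[t]$. Each of these depends only on earlier signals of the agents in $\mathcal N_j\cup\{j\}$.

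For $p(\mu)>0$, let $k_j(Y\mid\mu)$ be the product over $t$ of the conditional densities of $y_j[t]$, given all earlier entries of $Y$ and the event $m=\mu$. On histories of zero conditional density, choose these densities arbitrarily. Since $m$ is a function of $Y$, the chain rule gives, almost surely,
$$p(m)\prod_jk_j(Y\mid m)=\prod_jq_j(Y).\tag{12}$$
Define
$$r_j=\ln k_j(Y\mid m)-\ln q_j(Y),\qquad \zeta_j=\ln k_j(Y\mid m)-L_j(m).$$
By (10)–(12),
$$R_j\approx\ln\pi_j-r_j+\zeta_j,\qquad r(\mathcal N)\approx\Lambda.\tag{13}$$

In the density $p(\mu)\prod_lk_l(Y\mid\mu)$ of $(m,Y)$, replace the factor $k_j$ by $q_j(Y)$ or by $e^{L_j(\mu)}$. Either replacement gives another probability density, since the entries of $Y$ can still be drawn one at a time. Applying (8) yields
$$r_j\gtrsim0,\qquad\zeta_j\gtrsim0.\tag{14}$$

**Step 4: Every initial value is revealed.** Condition on $Y$ and on all $\xi_l$ with $l\ne j$. The event $|x^*-m|\le T^{-1/2+\theta}$ confines $\xi_j$ to an interval of length $2NT^{-1/2+\theta}$. The probability that this event occurs together with $\pi_j\le T^{1/2-2\theta}$ is therefore at most $2NT^{-\theta}$. By (9),
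$$\ln\pi_j\gtrsim\Lambda.\tag{15}$$

**Step 5: The cuts.** Let $A$ be nonempty and choose $i\in A$. The true density of $(m,\xi_i,Y)$ is $P=p(\mu)\,\pi_i\prod_jk_j(Y\mid\mu)$. Compare it with
$$Q=p(\mu)\;q_i(Y\mid\xi_i)\prod_{j\in A\setminus\{i\}}q_j(Y)\prod_{j\in\partial A}e^{L_j(F_i)}\prod_{j\notin A\cup\partial A}k_j(Y\mid\mu).$$
This is a probability density: draw $\mu$ and $\xi_i$ independently, and then draw the entries of $Y$ in order.

The factors belonging to $A\cup\partial A$ involve only $\xi_i$ and the signals of $A\cup\partial A$. Hence $\bar y_i$ is independent of $\mu$ under $\mathbb Q$. The event
$$E=\{|\bar y_i-\mu|\le T^{-1/2+\theta},\ p(\mu)\le T^{-1/2+\theta}\}$$
thus has $\mathbb Q(E)\le3T^{-1/2+2\theta}$. On the other hand, $\mathbb P(S\setminus E)\to0$ by (9) and (10). So (8) gives $\ln(P/Q)\gtrsim\Lambda$.

Since $q_i(Y\mid\xi_i)=\pi_iq_i(Y)$, we have
$$\ln(P/Q)=r(A)+\zeta(\partial A)+\sum_{j\in\partial A}\big(L_j(m)-L_j(F_i)\big).$$
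The last sum is negligible by (11). This is where Lemma 1 is needed. We obtain
$$r(A)+\zeta(\partial A)\gtrsim\Lambda.\tag{16}$$

**Step 6: Conclusion.** The definition of $S$ gives $\sum_j\beta_j\sigma_j^2R_j\lesssim C\Lambda$. By (13) and (15),
$$\sum_j\beta_j\sigma_j^2(\Lambda-r_j+\zeta_j)\lesssim C\Lambda.\tag{17}$$
Recall that $\mathbb P(S)>0$. For each $\theta>0$, there are therefore a horizon and an outcome at which (13), (14), (16) and (17) all hold with slack $\theta\Lambda$. These inequalities keep $(r/\Lambda,\zeta/\Lambda)$ bounded as $\theta\to0$. Any limit point $(\rho,z)$ is feasible and satisfies
$$\sum_j\beta_j\sigma_j^2(1-\rho_j+z_j)\le C<\Gamma(\beta).$$
This contradiction proves (5).

Finally, $\mathcal K$ is closed, convex, and closed under increasing coordinates. Any finite vector $\lambda\notin\mathcal K$ thus satisfies $\sum_j\beta_j\sigma_j^2\lambda_j<\Gamma(\beta)$ for some positive rational $\beta$. Applying (5) to these countably many weights completes part (a). ∎

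*Remark 2.* Under independent Gaussian noise, suppose that agent $j$ has $d_j$ listeners. Their noises split into a common mean of variance $\sigma_j^2/d_j$ and an independent residual, which can be placed in the seed. Part (a) then holds with $\sigma_j^2/d_j$ in place of $\sigma_j^2$.

### C. Signaling through the State with Two Moments

We next show that a signal of vanishing amplitude conveys information at the Gaussian energy cost under every disturbance in the class.

A *round* consists of the time pairs $(2s,2s+1)$ for $s$ in a finite interval. Agent $j$ chooses a message $\mu\in\{1,\dots,M\}$ at the start of the round and sets
$$x_j[2s]=u_s+a_sc_s^\mu,\qquad x_j[2s+1]=u_s-a_sc_s^\mu.\tag{18}$$
The amplitudes $a_s>0$ and signs $c_s^\mu\in\{\pm1\}$ are deterministic. The *base* $u_s$ is $\mathcal F_{2s}$-measurable and need not be known to the listeners.

**Lemma 2 (Robust signaling).** Let $g_s=2a_s^2/\sigma_j^2$. Suppose that $\gamma=\sum_sg_s\ge1$ and $\sum_sg_s^2\le1$. There are signs and a decoder such that, under Assumption 1 and for every $\theta\in(0,1]$, each listener errs with probability at most
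$$e^{-\theta^2\gamma/11}+M\exp\Big(2\sqrt{\ln M}+\tfrac12-(\tfrac12-\theta)\gamma\Big).$$

*Proof.* Choose signs with $\sum_sg_sc_s^\mu c_s^\nu\le2\sqrt{\ln M}$ for all $\mu\ne\nu$. They exist because, by Hoeffding's inequality, random signs violate this for a given pair with probability at most $M^{-2}$.

Let $f(u)=\ln(1+u+u^2/3)$. Then
$$f(u)\ge u-u^2/6,\qquad f(u)^2\le\tfrac43u^2,\qquad f(u)\ge-\ln4.\tag{19}$$
The first inequality holds because the difference vanishes at $0$ and has derivative $u^3/(9+9u+3u^2)$. For the others, put $v=1+2u/3$. Then $e^f=(1+3v^2)/4$ and $|f'|=4|v|/(1+3v^2)\le2/\sqrt3$.

Listener $i$ outputs an index $\nu$ maximizing
$$V_\nu=\sum_sf(U_s^\nu),\qquad U_s^\nu=\frac{a_sc_s^\nu}{\sigma_j^2}\big(y_{ij}[2s]-y_{ij}[2s+1]\big).$$
Condition on the start of the round, so that $\mu$ is fixed. Given $\mathcal F_{2s}$, the variable $U_s^\nu$ has mean $g_sc_s^\mu c_s^\nu$ and second moment at most $g_s+g_s^2$. For $\nu\ne\mu$, successive conditioning gives
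$$\mathbb Ee^{V_\nu}\le\exp\big(2\sqrt{\ln M}+(\gamma+1)/3\big).$$
For the true message, put $\lambda=3\theta/16$. By (19) and the bound $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb Ee^{-\lambda V_\mu}\le\exp\big(-\lambda(5\gamma-1)/6+\tfrac83\lambda^2\gamma\big).$$
Apply Markov's inequality at the threshold $(5\gamma-1)/6-\theta\gamma$. The true score is at most this threshold with probability at most $e^{-3\theta^2\gamma/32}$. A union bound over the wrong scores gives the second term. ∎

### D. Attaining the Polyhedron

Fix $\kappa=\mathbf 1-\rho+z$ with $(\rho,z)$ feasible. We use the linear multicast theorem [20], [21] in the following form.

> In a finite acyclic network with integer capacities, a source can deliver $n$ symbols of a finite field to each of $N$ sinks by linear coding, provided that the field has more than $N$ elements and every cut between the source and a sink has capacity at least $n$.

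The next lemma adapts the argument of [12].

**Lemma 3 (Coded distribution).** Suppose that each agent $j$ holds $n^{(j)}\le\rho_jk^2$ symbols of such a field. All agents can learn all symbols in $k+N$ noiseless rounds, with agent $j$ broadcasting $\lceil z_jk\rceil$ symbols per round.

*Proof.* Form nodes $(j,l)$ for $0\le l\le k+N$. Join the source to $(j,0)$ with capacity $n^{(j)}$, and $(j,l-1)$ to $(j,l)$ with unlimited capacity. Also join $(j,l-1)$ to a relay node with capacity $\lceil z_jk\rceil$. Join that relay, with unlimited capacity, to every $(i,l)$ such that $j\in\mathcal N_i$. The sinks are the nodes $(i,k+N)$.

For a cut of finite capacity, let $A_l$ be the set of $j$ with $(j,l)$ on the sink side. Then $A_0\supseteq\dots\supseteq A_{k+N}\ne\emptyset$, so $A_{l-1}=A_l$ for at least $k$ values of $l$. By (3), each such layer contributes at least $kz(\partial A_l)\ge k\rho(\mathcal N\setminus A_0)$. The capacity is thus at least
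$$\sum_{j\in A_0}n^{(j)}+k^2\rho(\mathcal N\setminus A_0)\ge\sum_jn^{(j)}.$$
The multicast theorem applies. The source edges have total capacity exactly $\sum_jn^{(j)}$, so they carry an invertible image of the source vector. We may take this image to be the agents' own symbols. ∎

**The messages.** The algorithm runs in blocks $k=1,2,\dots$, and block $k$ has $k+N$ rounds. Put
$$n_k=k\sum_r\lfloor\rho_rk\rfloor,\qquad P_k=\sum_{l\le k}l\,n_l=k^4/4+O(k^3).$$
Each agent splits the binary digits of its initial value's fractional part, in positions $P_{k-1}+1,\dots,P_k$, into $n_k$ words of $k$ bits. The words form $k$ batches. In each batch, $\lfloor\rho_rk\rfloor$ word positions are assigned to agent $r$. We regard the words as elements of a prime field of size between $N2^k$ and $2N2^k$, so sums over the agents do not wrap around.

During block $k$, three tasks run in parallel.

1. *Collection.* The words assigned to $r$ are summed along a fixed spanning tree directed toward $r$. An agent at depth $\ell\ge1$ sends its partial sums for batch $b$ in round $b+N-1-\ell$. Agent $j$ sends at most $(1-\rho_j)k$ symbols per round.
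2. *Distribution.* The sums collected in block $k-1$ are delivered to everyone by Lemma 3. Agent $j$ sends at most $z_jk+1$ symbols per round.
3. *Re-anchoring.* Let $h=\lfloor k^{1/4}\rfloor$, so that $P_h\le k$. Each agent $j$ sends $\lfloor2^{P_h}x_j[0]\rfloor$, clipped to $[-4^k,4^k]$, to everyone along a fixed tree. This costs each agent $O(k)$ bits per round.

Agent $j$'s message in each round therefore fits in a fixed alphabet with $\log_2M=\kappa_jk^2+O(k)$.

At the end of block $k\ge2$, each agent adds the values from task 3 and the word sums of blocks $h+1,\dots,k-1$, all with their binary place values. It divides by $N$ and uses the result as its base throughout block $k+1$. Earlier bases are zero. If there was no clipping in block $k$ and no decoding error in blocks $h+1,\dots,k$, the result is
$$\frac1N\sum_j2^{-P_{k-1}}\big\lfloor2^{P_{k-1}}x_j[0]\big\rfloor,\tag{20}$$
which is within $2^{-P_{k-1}}$ of $x^*$.

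**The timing.** Set $\mathbf x[1]=\mathbf x[0]$ and start at $s=1$. Each round of block $k$ takes the shortest nonempty run of subsequent indices with
$$\sum_s1/s\ge2\ln2\,(k^2-k^{3/2}).$$
All agents signal simultaneously by (18), agent $j$ using
$$a_s^2=(1+k^{-1/4})\,\frac{\kappa_j\sigma_j^2}{2s}.\tag{21}$$
For large $k$, the hypotheses of Lemma 2 hold. In the finitely many earlier blocks, use arbitrary signs.

**Convergence.** With $\theta=k^{-1/2}$,
$$(\tfrac12-\theta)\gamma=\kappa_j\ln2\,\big(k^2+k^{7/4}+O(k^{3/2})\big),\qquad \ln M+2\sqrt{\ln M}=\kappa_jk^2\ln2+O(k).$$
Each reception thus fails with probability at most $e^{-ck}$, for some $c>0$ and all large $k$. Block $k$ has at most $N^2(k+N)$ receptions. By the Borel–Cantelli lemma, almost surely only finitely many fail.

Clipping eventually stops, and $h\to\infty$. So (20) holds for all large $k$, and the base error in block $k$ is at most $2^{-P_{k-2}}$. Every time $t$ in that block satisfies
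$$\tfrac12\log_2t\le O(1)+\sum_{l\le k}(l+N)(l^2-l^{3/2}+1)=\frac{k^4}4-\frac27k^{7/2}+O(k^3).$$
Hence $\sqrt t\,2^{-P_{k-2}}\to0$. By (21), $ta_s^2\to\kappa_j\sigma_j^2$ for $t\in\{2s,2s+1\}$. This proves (6). ∎

*Remark 3.* The alternative of an infinite entry in part (a) cannot be dropped. Take $N=2$ and Gaussian noise. Let agent 1 send its digits by tasks 1 and 3, with $\rho=(0,1)$, while agent 2 stays at its base without signaling. Agent 2 then has error constant $0$. If agent 1 uses the running mean of its observations as its base, its squared error is $O(t^{-1}\ln\ln t)$ by the law of the iterated logarithm. Allowing one agent a factor $\ln\ln t$ thus removes the constraint $\kappa_2\ge1$ on the other.

## V. STATE ANCHORING: NECESSITY AND NEAR-OPTIMAL SPEED

The algorithm above returns to the initial values infinitely often. It also uses the topology and a growing memory. We now show that storing the initial values is unavoidable under independent Gaussian noise. On undirected graphs, the other resources save at most a power of $\ln t$.

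### A. Can the Anchor Be Discarded?

Consider a deterministic algorithm with memories $Z_i[t]$ in arbitrary standard Borel spaces. For measurable maps $\Phi_{i,t}$ and $\Psi_{i,t}$, let
$$Z_i[0]=x_i[0],\qquad Z_i[t+1]=\Phi_{i,t}\big(Z_i[t],(y_{ij}[t])_{j\in\mathcal N_i}\big),\qquad x_i[t]=\Psi_{i,t}(Z_i[t]).$$

**Theorem 2 (Necessity of anchors).** Under independent Gaussian noise, suppose that $\mathbf x[t]\to x^*\mathbf 1$ almost surely for almost every $\mathbf x[0]$. Then for all $i$ and $t$ there is a measurable $h_{i,t}$ such that $x_i[0]=h_{i,t}(Z_i[t])$ almost surely, for almost every $\mathbf x[0]$.

*Proof.* Let $\xi=\mathbf x[0]$ be standard Gaussian and $Z=(Z_i[t])_i$. The limit $x^*$ is a function of $Z$ and the noise from time $t$ on. That noise is independent of $(\xi,Z)$, so $x^*=\mathbb E[x^*\mid Z]$ almost surely.

Let $\mathbb Q$ keep the law of $\xi$, but make all observations before time $t$ independent standard Gaussians, independent of $\xi$. Both laws have positive densities, so they have the same null sets. Hence $x^*$ is a function of $Z$ under $\mathbb Q$ as well. Under $\mathbb Q$ the pairs $(\xi_i,Z_i[t])$ are independent, and therefore
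$$0=\operatorname{Var}_{\mathbb Q}(Nx^*\mid Z)=\sum_i\operatorname{Var}_{\mathbb Q}(\xi_i\mid Z_i[t]).$$
Each $\xi_i$ is thus a function of $Z_i[t]$ under $\mathbb Q$, and so under the true law. ∎

### B. Folding the Anchor

Let $\mathcal G$ be undirected. As in [1], let $\mathbf W=[w_{ij}]$ be a symmetric mixing matrix on $\mathcal G$ with $\mathbf W\mathbf 1=\mathbf 1$ and all other eigenvalues in $(-1,1)$. Put
$$\delta_k=k^22^{-k/2},\qquad\omega_k=k^{7/4}2^{-k/2},\qquad\alpha_k=\min\{\tfrac12,\ k^{9/8}2^{-k}\}.$$
Let $q_k$ be the largest factorial not exceeding $k^{1/8}$, and $k^+$ the smallest power of two exceeding $k$. Define
$$r_k=\begin{cases}3\delta_k,&k\text{ even},\\ 8\delta_k4^{k^+-k},&k\text{ odd},\end{cases}\qquad g_k=\frac{4q_kr_k}{\delta_k}.$$

In phase $k=1,2,\dots$, each agent does the following, breaking ties toward the smaller point.

1. *Fold:* move to the nearest point of $x_i[0]/g_k+\delta_k\mathbb Z$.
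2. *Mix:* run (2) for $2^k$ iterations with stepsize $\alpha_k$.
3. *Unfold:* move from the current state $x_i$ to the nearest point of $g_kx_i+4r_k\mathbb Z+[-g_k\omega_k,g_k\omega_k]$.

The fold is a gradient step on half the squared distance to a lattice of anchors. Apart from the common clock, an agent stores only $x_i[t]$ and $x_i[0]$. The schedule does not depend on the network or the noise level.

**Theorem 3 (Folded anchoring).** For such $\mathbf W$, every $\mathbf x[0]$, and every disturbance satisfying Assumption 1, $\|\mathbf x[t]-x^*\mathbf 1\|^2=O(t^{-1}\ln^4t)$ almost surely.

*Proof.* Let $\mathbf M_s$ be $\alpha_k$ times the sum of the first $s$ aggregate disturbance vectors $(\sum_jw_{ij}\epsilon_{ij})_i$ in the mixing stage. Doob's inequality gives
$$\mathbb P\Big(\max_s\|\mathbf M_s\|>\frac{\omega_k}{4\sqrt N}\Big)=O\Big(\frac{\alpha_k^22^k}{\omega_k^2}\Big)=O(k^{-5/4}).$$
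Almost surely this occurs for only finitely many $k$. Fix such a sample path and take $k$ large.

The matrix $\mathbf I-\alpha_k(\mathbf I-\mathbf W)$ has eigenvalues in $[0,1]$. Summation by parts in each eigendirection bounds the norm of the accumulated noise by $\omega_k/2$ throughout the stage. Folding and unfolding move an agent by at most $\delta_k/2$ and $2r_k$. So, through phase $k$,
$$\|\mathbf x-x^*\mathbf 1\|\le O(1)+\sqrt N\sum_{l\le k}(\delta_l+2r_l)=O(4^k).\tag{22}$$
Mixing contracts the initial disagreement by $\exp(-ck^{9/8})$ for some $c>0$. Every agent therefore ends the stage within $\omega_k$ of the mean $\bar x$ of the folded states.

For large $k$, $N$ divides $q_k$, so $g_k\bar x\in x^*+4r_k\mathbb Z$. Each unfolding set thus contains $x^*$. Its intervals have length $2g_k\omega_k\le8r_kk^{-1/8}\le r_k/100$.

Let $e_k=\max_i|x_i-x^*|$ at the start of phase $k$. Just before unfolding, every error is at most $e_k+\delta_k$. If this is at most $r_k$, each agent projects onto the interval containing $x^*$. Consequently,
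$$e_{k+1}\le e_k+\delta_k+2r_k,\qquad e_k+\delta_k\le r_k\ \Longrightarrow\ e_{k+1}\le\min\{e_k+\delta_k,\ r_k/100\}.\tag{23}$$

Let $K$ be a large power of two. For $l\le K$ we have $r_l\le8\delta_l2^K$, so (22) gives $e_{K+1}=O(2^K)$. Since $r_{K+1}\ge2^{3K/2}$, the condition $e_k+\delta_k\le r_k$ holds at $k=K+1$. It passes from each odd $k$ to $k+2<2K$. Indeed, $\delta_k\le\sqrt2\,\delta_{k+1}$, $r_k\le32r_{k+2}$ and $r_{k+2}\ge32\delta_{k+2}$, so (23) gives
$$e_{k+2}+\delta_{k+2}\le r_k/100+7\delta_{k+1}+\delta_{k+2}\le r_{k+2}.$$
At $k=2K-1$ we have $r_k=32\delta_k$, and hence $e_{2K}\le2\delta_{2K}$.

Finally, suppose that $k$ is even and $e_k\le2\delta_k$. Two applications of (23) give $e_{k+1}\le3\delta_k/100$ and $e_{k+2}\le e_{k+1}+\delta_{k+1}\le2\delta_{k+2}$. By induction, the error is $O(\delta_k)$ throughout every later phase $k$. Since $t=\Theta(2^k)$ in that phase, the theorem follows. ∎

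## VI. WORKED EXAMPLES

Let $\sigma_j=\sigma$ for all $j$. By Theorem 1, the best guarantee on $\limsup_tt\|\mathbf x[t]-x^*\mathbf 1\|^2/\sigma^2$ is
$$C(\mathcal G)=N-1+\min\{z(\mathcal N):\ (\rho,z)\text{ feasible}\}.$$

**General graphs.** Concentrate $\rho$ at one agent. Let $z$ be the indicator of the non-leaves of a spanning tree directed away from it. This pair is feasible and has $\kappa_j\le2$. So on every strongly connected graph, all agents can achieve $\limsup_t\sqrt t\,|x_j[t]-x^*|\le\sqrt2\,\sigma$ simultaneously, and
$$N\le C(\mathcal G)\le2(N-1).$$
The lower value requires $z=\rho$. By (3) applied to singletons, it occurs exactly when some agent is heard by all others.

**Regular graphs.** Let $\mathcal G$ be $d$-regular and $d$-vertex-connected. Summing (3) over singletons gives $d\,z(\mathcal N)\ge N-1$. Equality holds for $\rho_j=1/N$ and $z_j=(N-1)/(dN)$. This pair is feasible because every nonempty $A$ has either $|\partial A|\ge d$ or $A\cup\partial A=\mathcal N$. Hence
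$$C(\mathcal G)=(N-1)(1+1/d).$$
The same argument covers the directed ring, with $d=1$.

**Paths with $N\ge4$.** The constraints $z_1\ge\rho_1$ and $\rho_1+z_2\ge1$ give $z_1+z_2\ge1$, and likewise at the other end. For every remaining agent $j$, the sets to its left and right give $z_j\ge1/2$. Thus $z(\mathcal N)\ge N/2$. The feasible choice $\rho_1=\rho_N=1/2$, $z=\frac12\mathbf 1$ attains this, so $C(\mathcal G)=3N/2-1$.

For $N=36$, the network size simulated in [1], these formulas give the following values.

| Graph | Complete or star | $6\times6$ torus | Ring | Path | Directed ring |
|---|---|---|---|---|---|
| $C(\mathcal G)$ | 36 | 43.75 | 52.5 | 53 | 70 |

## VII. CONCLUSIONS

For agents that communicate only through noisy states, the finite almost sure error constants that can be guaranteed against all disturbances in Assumption 1 are exactly those in $\mathcal K$. With equal noise levels, topology changes the optimal total squared error by less than a factor of two. Theorems 2 and 3 support the anchoring principle of [1]. The initial values must be retained under independent Gaussian noise, and on undirected graphs a periodic anchor comes within a logarithmic power of the optimal rate.

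The results are asymptotic. Both constructions assume a common clock and exact real arithmetic, and their transients are very long. We have not determined the optimal mean-square constant. For independent Gaussian noise specifically, the bounds from Theorem 1(b) and Remark 2 can differ by a factor of up to $\max_jd_j$.
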